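# The Max K-Armed Bandit Revisited: A Short Proof of a Corrected Double Exponential Sampling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max K-Armed Bandit, a player divides $N$ trials among $k$ arms and keeps only the largest reward. Cicirello and Smith (2005) state that, for Gumbel rewards, the optimal strategy gives the observed best arm a number of trials double exponential in the number given to each other arm. As a statement about the exact minimizer of the expected loss, this is false: we prove that the minimizing rate is a single exponential. As a statement about asymptotic optimality it is true, and we derive it from two elementary identities. The rate $\exp(\exp(cn))$, for an explicit constant $c$, makes the loss vanish. When the best arm has strictly the largest scale, every larger constant makes the loss diverge. A double exponential rate also suffices when the parameters of the distributions are unknown.

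## Introduction

A multistart search is judged by the best solution that any of its restarts finds. The *Max K-Armed Bandit* (Cicirello & Smith 2005) models the choice of a heuristic for each restart. The main result of that paper, the Double Exponential Sampling Theorem, says that if the observed second best of two Gumbel arms receives $n$ of the $N$ trials, then the observed best should receive

$$N-n=\Theta(\exp(\exp(cn))). \tag{1}$$

The theorem has two readings. The first is that (1) exactly minimizes the expected loss, which is what the original derivation sets out to show. **We do not prove that statement, because it is false** (Theorem 3). The second is that (1) is asymptotically optimal and that no faster rate is. We prove this for two arms and for $k$ arms (Theorems 1 and 2). Sufficiency holds whenever there is a best arm. Necessity requires unequal scale parameters, and fails without them. These theorems allow the player to know the distributions, though not which arm has which. Theorem 4 removes that knowledge at the price of a smaller constant.

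Vanishing loss is already known at slower rates. Streeter and Smith (2006) obtain it for generalized extreme value payoffs, using a bound of $O(k\ln(k/\delta)(\ln N)^2/\epsilon^2)$ trials to identify a nearly best arm. Bhatt, Li, and Samorodnitsky (2021) obtain it for exponential-like tails by analyzing order statistics. The closest work, and the simplest rigorous argument we know, is the explore-then-commit analysis of Baudry, Russac, and Kaufmann (2022). It covers far more distributions, but it needs a concentration theorem for quantiles of batch maxima and more than order $\ln N$ trials of each arm. Rate (1) allows only order $\ln\ln N$, and we know of no earlier rigorous proof at that rate.

Our two ingredients have precedents. The loss identity (5) is an exact Gumbel version of the decomposition in Proposition 1 of Baudry et al. The testing identity (8) is the classical change of measure behind the bounds named for Bhattacharyya (1943) and Chernoff (1952). We prove both. Together they give the theorem without tail approximations, differentiation, or parameter estimation.

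## Double Exponential Sampling: Cicirello and Smith's Analysis

Following Holland (1975), Cicirello and Smith let $q$ be the probability that the observed best arm is the wrong one. Their Equation 12 models the loss by

$$a_1\left(q\ln\frac Nn+(1-q)\ln\frac N{N-n}\right), \tag{2}$$

where $a_1$ is the scale of the better arm. They approximate $q$ by a normal tail, set the derivative of (2) to zero, and simplify. The second exponential in (1) appears when their inequality 26 is exponentiated and its factor $1/(N-n)$ is discarded.

That factor matters. Grant that $q=e^{-\Theta(n)}$. Then (2) is at least $(\ln N)^{-O(1)}$ under allocation (1), but it is $O(\ln N/N)$ when $n$ is a large multiple of $\ln N$. So (1) does not minimize even this model of the loss.

The model does suggest the correct role of (1). A wrong choice costs about $\ln N$ and has probability about $e^{-cn}$. The product passes from small to large where $\ln N=e^{cn}$.

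## The Max K-Armed Bandit

We now establish this threshold for the true loss. We fix the assumptions, treat two arms, and then pass to $k$ arms.

### Payoff Distribution Assumptions

There are $k\ge2$ Gumbel distributions $G_i(x)=\exp(-\exp(-(x-b_i)/a_i))$, with densities $g_i$ and means $\mu_i$. Let $X_i$ denote a sample from $G_i$. Since $G_i(x)^m=G_i(x-a_i\ln m)$, the largest of $m$ independent samples is distributed as $X_i+a_i\ln m$. Its mean is $V_i(m)=\mu_i+a_i\ln m$. Put

$$D_i(m)=V_1(m)-V_i(m)=\mu_1-\mu_i+(a_1-a_i)\ln m. \tag{3}$$

As in the original paper, $G_1$ is strictly best for long series of trials. That is, each $i\ne1$ has either $a_i<a_1$, or $a_i=a_1$ and $b_i<b_1$. For large $m$, each such $D_i(m)$ is therefore at least a positive constant and at most $O(\ln m)$. Limits are taken as $N\to\infty$ with the distributions fixed, and constants may depend on the distributions.

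The distributions are assigned to the arms in a hidden, uniformly random order. If $W$ is the largest reward that a strategy collects, its *loss* is $L=V_1(N)-EW$. The strategies we construct break ties at random and treat the arms symmetrically, so their loss is the same for every order.

On some half-line $[x_0,\infty)$ we have $G_i\ge G_1$ for all $i$. There, every strategy satisfies $\Pr(W\le x)\ge G_1(x)^N$, by conditioning on one trial at a time. Hence

$$L=\int_{-\infty}^{\infty}\big(\Pr(W\le x)-G_1(x)^N\big)\,dx\ \ge\ -\int_{-\infty}^{x_0}G_1(x)^N\,dx=-o(1). \tag{4}$$

Thus $L\le o(1)$ implies $L\to0$. A strategy with this property is *asymptotically optimal*, since no strategy of any kind beats it by more than $o(1)$.

The sampling theorem concerns strategies that give $n$ trials to each of $k-1$ arms and the rest to the *observed best* arm, where $1\le n<N/k$. Call these *$n$-strategies*. The observed best is the only arm to receive an $(n+1)$st trial, so it is selected using at most $n$ rewards from each arm. We may therefore assume that the strategy first explores each arm $n$ times, then selects an arm, and gives it the last $m=N-kn$ trials. Let $q_i$ be the probability that the selected arm has distribution $G_i$, and let $q=1-q_1$.

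The *likelihood rule* finds the order under which the exploration rewards are most likely, and selects the arm to which that order assigns $G_1$.

### The Max 2-Armed Bandit Case

**Theorem 1** *The Two-Armed Double Exponential Threshold Theorem: Let $k=2$ and $c=-2\ln\int\sqrt{g_1g_2}>0$.*

*(a) If $n=o(N)$ and $N-n=O(\exp(\exp(cn)))$, then the likelihood rule has $L\to0$. In particular, allocation (1) is asymptotically optimal.*

*(b) If $a_1>a_2$ and $N-n\ge\exp(\exp(c'n))$ for a constant $c'>c$, then every $n$-strategy has $L\to\infty$.*

**Proof** *The loss.* This step holds for any $k$. Let $M$ be the largest exploration reward and $F$ the largest of the last $m$ rewards, so that $W=F+(M-F)^+$. Given the order, the exploration rewards, and the selection of an arm with distribution $G_i$, the variable $F$ is distributed as $X_i+a_i\ln m$. Therefore

$$L=a_1\ln\frac Nm+\sum_{i\ne1}q_iD_i(m)-r,\qquad r=E(M-F)^+\ge0. \tag{5}$$

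Set $s=2a_1$ and $\alpha=\min_i a_i/s\in(0,\tfrac12]$. The expectations $Ee^{\pm X_i/s}$ are finite. Use $y^+\le se^{y/s}$, and bound $e^{M/s}$ by the corresponding sum over the $kn$ exploration rewards:

$$r\le s\,Ee^{M/s}\,\max_iEe^{-(X_i+a_i\ln m)/s}=O(nm^{-\alpha}). \tag{6}$$

*The error probability.* Call one reward from each arm a *round*. Let $p$ and $p'$ be the densities of a round under the two orders, with $G_1$ on the first arm under $p$. Let $P$ and $P'$ be the densities of $n$ rounds. A strategy that selects the first arm with probability $\phi$, a function of the exploration rewards, has

$$q=\tfrac12\int\big((1-\phi)P+\phi P'\big)\ \ge\ \tfrac12\int\min(P,P'), \tag{7}$$

with equality for the likelihood rule. Let $\beta=\int\sqrt{pp'}$ and $\Lambda=\ln(P/P')$. Since $\min(P,P')=\sqrt{PP'}\,e^{-|\Lambda|/2}$,

$$\int\min(P,P')=\beta^n\,E^*e^{-|\Lambda|/2}, \tag{8}$$

where under $E^*$ the rounds are independent with density $\sqrt{pp'}/\beta$.

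Now $\Lambda$ is a sum of $n$ independent copies of $\lambda=\ln(p/p')$. This variable is nonconstant because $p\ne p'$. It has finite variance because $\lambda^2\le8\cosh(\lambda/2)=4(p+p')/\sqrt{pp'}$. By the central limit theorem, $|\Lambda|\to\infty$ in probability as $n\to\infty$. So (8) is $o(\beta^n)$.

Exchanging the two arms preserves $\sqrt{pp'}$ and negates $\lambda$. Hence $E^*\lambda=0$ and $E^*|\Lambda|=O(\sqrt n)$. By Jensen's inequality, (8) is at least $\beta^ne^{-O(\sqrt n)}$. As $\beta=(\int\sqrt{g_1g_2})^2=e^{-c}$, we have shown

$$q=o(e^{-cn})\ \text{ for the likelihood rule},\qquad q\ge e^{-cn-O(\sqrt n)}\ \text{ for every rule}. \tag{9}$$

*The threshold.* In case (a), $\ln N=O(e^{cn})$. So $n\to\infty$, and $qD_2(m)\to0$ by (9). Also $\ln(N/m)\to0$, so (5) gives $L\le o(1)$.

In case (b), $n\le(\ln\ln N)/c'$. So $q\ge(\ln N)^{-c/c'-o(1)}$ by (9), and $r\to0$ by (6). Since $D_2(m)\sim(a_1-a_2)\ln N$, (5) gives $L\to\infty$. ∎

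The condition $a_1>a_2$ cannot be dropped from (b). With equal scales $D_2$ is constant, and (5) and (9) give vanishing loss for every $n\to\infty$ with $n=o(N)$.

### Generalization to the K-Armed Case

The original argument reduces to the case of $k-1$ identical inferior arms. We allow them to be arbitrary.

**Theorem 2** *The Multiarmed Double Exponential Threshold Theorem: Let $B_i=\int\sqrt{g_1g_i}$ and $c=-2\ln\max_{i\ne1}B_i>0$.*

*(a) If $n=o(N)$ and $N-(k-1)n=O(\exp(\exp(cn)))$, then the likelihood rule has $L\to0$.*

*(b) If $a_1>a_i$ for all $i\ne1$ and $N-(k-1)n\ge\exp(\exp(c'n))$ for a constant $c'>c$, then every $n$-strategy has $L\to\infty$. If $a_1>a_i$ for only some $i$, the same holds for all sufficiently large constants $c'$.*

**Proof** We check that (9) still holds. The threshold step then applies to the sum in (5) as before.

Let $P$ correspond to the true order. The likelihood rule errs only if $P'\ge P$ for some order that puts $G_1$ on a different arm. For each such order, this event has probability at most $\int\min(P,P')=o(\beta^n)$, an estimate that did not use the exchange symmetry. Here $\beta$ is a product of one integral per arm, each at most 1 by Cauchy–Schwarz. The two arms that carry $G_1$ under one of the two orders contribute $B_iB_j\le e^{-c}$ for some $i,j\ne1$. Summing over the orders gives $q=o(e^{-cn})$.

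For the lower bound, take $i\ne1$ with $B_i^2=e^{-c}$, and pair the orders by exchanging $G_1$ and $G_i$. No selection is correct for both orders of a pair, so their error probabilities sum to at least $\int\min(P,P')$. For such a pair, $\beta=e^{-c}$ and the exchange symmetry holds. Averaging over the pairs completes (9).

For the last sentence of (b), let $h=\min_jg_j$ and $\rho=\int h>0$. Under every order, the density of the exploration rewards is at least the product of $kn$ copies of $h$. Each arm carries $G_i$ under a fraction $1/k$ of the orders, so every rule has $q_i\ge\rho^{kn}/k$. If $a_i<a_1$, the term $q_iD_i(m)$ then diverges for any $c'>-k\ln\rho$. The other terms of the sum in (5) are eventually nonnegative, and $r\to0$. ∎

## The Loss-Minimizing Allocation

The same estimates show that the first reading of the sampling theorem fails on every instance with a best arm.

**Theorem 3** *The Single Exponential Minimizer Theorem: Let $L^*(N,n)$ be the infimum of the loss over $n$-strategies. Then $\min_nL^*(N,n)=\Theta(\ln N/N)$. Every minimizing $n$ is $\Theta(\ln N)$, so that $N-(k-1)n=\exp(\Theta(n))$. In contrast, $L^*(N,n)\ge(\ln N)^{-O(1)}$ whenever $n=O(\ln\ln N)$.*

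**Proof** With $n=\lceil(\ln N)/c\rceil$, the likelihood rule has $L=O(\ln N/N)$ by (5) and (9).

Suppose that $n\le\alpha(\ln N)/(2c)$. Every rule has $q\ge N^{-\alpha/2-o(1)}$ by (9), while $r=O(N^{-\alpha}\ln N)=o(q)$ by (6). So (5) gives $L=\Omega(q)$, which is of larger order than $\ln N/N$. Hence a minimizing $n$ is $\Omega(\ln N)$. When $n=O(\ln\ln N)$, the bound $L=\Omega(q)$ and (9) also give the last claim.

It remains to exclude large $n$. For $i\ne1$, the ratio $\ln G_i(x)/\ln G_1(x)$ has a limit below 1 as $x\to\infty$. So there are $\delta\in(0,1)$ and $x_1$ such that $G_i\ge G_1^{1-\delta}\ge G_1$ on $[x_1,\infty)$ for all $i\ne1$. On that half-line, every $n$-strategy satisfies

$$\Pr(W\le x)\ \ge\ G_1(x)^m\prod_iG_i(x)^n\ \ge\ G_1(x)^t,\qquad t=N-\delta n\ge N/2.$$

Integrating as in (4) gives $V_1(t)-EW\ge-\int_{-\infty}^{x_1}G_1^t$. Since $V_1(N)-V_1(t)\ge a_1\delta n/N$,

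$$L\ge a_1\delta\,\frac nN-O\big(G_1(x_1)^{N/2}\big). \tag{10}$$

The error term is exponentially small. Thus a minimizing $n$ is $O(\ln N)$. As it is also $\Omega(\ln N)$, (10) shows that the minimum is $\Omega(\ln N/N)$. ∎

## Exploration Strategy

Our lower bounds hold for a player who knows the distributions, and hence for one who does not. We now give a selection rule that needs no such knowledge. For each arm, let $\bar X$ be the mean of its $n$ exploration rewards. Let $S$ be the average of $|X-X'|$ over $\lfloor n/2\rfloor$ disjoint pairs of those rewards. Select the arm with the largest index

$$R=S+n^{-1/4}\bar X. \tag{11}$$

**Theorem 4** *The Unknown-Parameter Double Exponential Sampling Theorem: There is a constant $c_0>0$, depending on the distributions, such that rule (11) has $L\to0$ whenever $n=o(N)$ and $N-(k-1)n=O(\exp(\exp(c_0n)))$.*

**Proof** We use Chernoff's (1952) bound: if independent, identically distributed variables have a moment generating function that is finite near zero, then for each $\epsilon>0$ the average of $n$ of them is within $\epsilon$ of its mean except with probability $O(e^{-\eta n})$, for some $\eta>0$.

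Index the statistics by distribution, and note that $ES_i=\kappa a_i$ for an absolute constant $\kappa>0$. The hypothesis gives $\ln N=O(e^{c_0n})$, so $n\to\infty$. By (5), it suffices to show that $q_iD_i(m)\to0$ for each $i\ne1$.

Suppose that $a_i<a_1$. For large $n$ we have $R_1>R_i$ provided that $S_1,S_i$ are within $\kappa(a_1-a_i)/3$ of their means and $\bar X_1,\bar X_i$ are within 1 of theirs. By Chernoff's bound we can choose $c_0>0$ so that $q_i=O(e^{-2c_0n})$ for all such $i$. Then $q_iD_i(m)=O(e^{-c_0n})$.

Suppose that $a_i=a_1$. Then $D_i$ is constant, and $R_1-R_i$ has mean $n^{-1/4}(b_1-b_i)>0$ and variance $O(1/n)$. Chebyshev's inequality gives $q_i=O(n^{-1/2})$. ∎

Consequently, any schedule with $n=o(N)$ and $n/\ln\ln N\to\infty$ makes rule (11) asymptotically optimal on every instance considered here. The failure of exact optimality also persists when the parameters are unknown. If $a_1$ is strictly the largest scale, rule (11) with $n=\lceil(\ln N)^2\rceil$ has loss $O((\ln N)^2/N)$, far below that of any double exponential allocation.

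We could not have used Cicirello and Smith's index $\bar X+(\sqrt6/\pi)\hat\sigma\ln N$, where $\hat\sigma$ is the sample standard deviation, because a single outlier misleads it too often. To see this, let $k=2$, $a_1>a_2$, and $n\ge2$. Let $X$ be the first exploration reward from $G_2$, and let $Y$ be the mean of the other $n-1$. By Markov's inequality there is a constant $A$ such that $|\bar X_1|,\hat\sigma_1,|Y|\le A$ with probability at least $1/2$. Independently, $X\ge(2A+1)\sqrt n$ with probability at least $e^{-O(\sqrt n)}$.

When both events occur, $\hat\sigma_2\ge(X-Y)/\sqrt n\ge A+1$ and $\bar X_2\ge-A$. For large $N$ the wrong arm is then selected. So $q\ge e^{-O(\sqrt n)}$, and (5) and (6) give $L\to\infty$ whenever $n=O(\ln\ln N)$.

## Conclusions

For Gumbel arms of unequal scale, selecting the wrong arm costs order $\ln N$, and $n$ trials of each arm make that mistake exponentially unlikely. These two facts account for the two exponentials in the sampling theorem, and identities (5) and (8) turn them into a proof.

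The corrected theorem identifies the least exploration that asymptotic optimality permits, which is of order $\ln\ln N$ trials per arm. Exactly minimizing the loss takes order $\ln N$ trials, the single exponential relation that Holland gave for the classical bandit. Both lower bounds concern allocations in which $n$ is fixed in advance, as in the original theorem. We have not determined the best strategy when the numbers of exploratory trials may depend on the rewards.
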